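# Matrices with independent noise: singular values and singular subspaces from the expected characteristic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an arbitrary matrix, and let $E$ have independent centered entries with finite variances. Cramer's rule expresses the singular values and singular subspaces of $A+E$ through a determinant and an adjugate. We show that both may be replaced by their expectations. Every singular value is then predicted to within the size of the largest *entry* of $E$, times a logarithm. Bilinear forms of the singular projections are predicted to within the same quantity divided by a gap. Nothing is assumed about the rank of $A$, the signal strength or the variance profile. For Gaussian noise the logarithm improves to its square root, which is optimal for the singular values.

## 1. Introduction

Let $A$ be a deterministic real $N\times n$ matrix with $N\le n$, and let $\widetilde A=A+E$. Write $\sigma_1\ge\dots\ge\sigma_N$ for the singular values of $A$, $u_j$ for its left singular vectors, and $U_k=\operatorname{Span}\{u_1,\dots,u_k\}$. A tilde marks the corresponding objects for $\widetilde A$. The classical estimates measure the noise by its spectral norm.

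**Theorem 1** (Weyl; Davis–Kahan–Wedin). *One has $\max_j|\widetilde\sigma_j-\sigma_j|\le\|E\|$ and $\sin\angle(u_1,\widetilde u_1)\le2\|E\|/(\sigma_1-\sigma_2)$.*

For $A$ of rank $r$ and standard Gaussian $E$, O'Rourke, Vu and Wang [15] proved that, with high probability,
$$\sin\angle(u_1,\widetilde u_1)\lesssim\frac{C(r,\log(N+n))}{\sigma_1-\sigma_2}+\frac{\|E\|}{\sigma_1}.\tag{1}$$
This removed a third term from their earlier bound [14]. Their main tool is a prediction for the $\widetilde\sigma_j$. They replace the resolvent of the noise inside a determinant by a random diagonal matrix, and compare zeros by Rouché's theorem. The prediction is accurate to order $r^2\sqrt{\log(N+n)}$, provided the singular values are large and separated. They leave the case of unequal variances open.

That argument suggests a more direct substitution. *What happens if the determinant is replaced by its expectation?* Suppose that the entries of $E$ are independent and centered, with variances $s_{ab}^2$, and set
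$$\chi(t)=\mathbb E\det(t-\widetilde A\widetilde A^{\mathrm T}),\qquad \Psi(t)=\frac{\mathbb E\operatorname{adj}(t-\widetilde A\widetilde A^{\mathrm T})}{\mathbb E\det(t-\widetilde A\widetilde A^{\mathrm T})}.$$
Both depend only on $A$ and the variances. As we recall in Section 3, the roots of $\chi$ are $\gamma_1^2,\dots,\gamma_N^2$ with $\gamma_1\ge\dots\ge\gamma_N\ge0$. Put $\gamma_{N+1}=0$ and $\Delta_k=\gamma_k-\gamma_{k+1}$. When $\Delta_k>0$, let
$$\Pi_k=\text{the sum of the residues of }\Psi\text{ in }[\gamma_k^2,\infty).$$
Without the expectations, these formulas would return $\widetilde\sigma_j$ and the orthogonal projection $P_{\widetilde U_k}$. We show that they nearly do so with the expectations as well.

**Theorem 2** (Simplified version). *Let $\mathsf m=(\mathbb E\max_{a,b}E_{ab}^2)^{1/2}$. There is an absolute constant $C$ such that*
$$\mathbb E\max_j|\widetilde\sigma_j-\gamma_j|\le C\mathsf m\log(N+n),$$
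*and, for all unit vectors $x,y$ and all $k$ with $\Delta_k>0$,*
$$\mathbb E\,|x^{\mathrm T}(P_{\widetilde U_k}-\Pi_k)y|\le\frac{C\mathsf m\log(N+n)}{\Delta_k}.$$

Thus, after recentering, the largest entry of $E$ plays the role that $\|E\|$ plays in Theorem 1. For random signs, $\sqrt n$ becomes $\log n$. Concentration of the determinant cannot explain this: for a direct sum of many independent blocks, the determinant is typically exponentially far from its mean.

Three examples show how much room remains.

- Let $A$ be diagonal with widely separated entries, and let $E$ be diagonal and standard Gaussian. The $\widetilde\sigma_j$ fluctuate independently, so no deterministic prediction has maximal error $o(\sqrt{\log N})$. Theorem 3 attains this order for Gaussian noise.
- For a $2\times2$ matrix with a large gap $\Delta_1$ and standard Gaussian noise, $u_1^{\mathrm T}P_{\widetilde U_1}u_2$ fluctuates on the scale $1/\Delta_1$. The dependence on the gap is therefore correct.
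- As in [16], let $A=0$ and let $E$ be a direct sum of $2^{k^2}$ random $k\times k$ sign matrices. Then $\widetilde\sigma_1=k$ with constant probability, while $\gamma_1\le2\sqrt k$ by [9]. So the first bound in Theorem 2 needs a power at least $1/2$ of the logarithm. We do not know whether $1/2$ suffices.

## 2. Main results

Fix $\omega\ge2+\log(N+n)$. We define a noise level $\tau$ and an exceptional probability $\mathsf p$ in two settings.

**(G)** The entries of $E$ are independent centered Gaussians. Here $\tau=\max s_{ab}$ and $\mathsf p=0$.

**(I)** The entries are independent and centered, with finite variances. Here $L>0$ is arbitrary, $\tau=L\sqrt\omega$, and $\mathsf p=\inf_{q\ge2}L^{-q}\,\mathbb E\max|E_{ab}|^q$.

In (I), $\mathsf p=0$ if all $|E_{ab}|<L$. We exclude the trivial case $E=0$.

### 2.1. Individual singular value bounds

**Theorem 3** (Singular value locations). *In either setting, with probability at least $1-\mathsf p-4e^{-\omega}$,*
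$$\max_j|\widetilde\sigma_j-\gamma_j|\le C\tau\sqrt\omega .$$

When all variances equal $1$, the Cauchy–Binet formula gives
$$\chi(t)=\sum_{k=0}^N(-1)^kt^{N-k}\sum_{i=0}^k(k-i)!\binom{N-i}{k-i}\binom{n-i}{k-i}e_i(\sigma_1^2,\dots,\sigma_N^2),$$
where $e_i$ is the $i$th elementary symmetric polynomial. In the model of [15, Theorem 12], we thus obtain an explicit deterministic prediction for every singular value. Its error is $O(\sqrt{\log(N+n)})$ at any rank.

### 2.2. Singular subspace bounds

**Theorem 4** (Singular subspace bounds). *Suppose $\Delta_k>0$, and let $F\subset\mathbb R^N$ be a deterministic subspace of dimension $r$. In either setting, with probability at least $1-\mathsf p-4e^{-\omega}$,*
$$\|P_F(P_{\widetilde U_k}-\Pi_k)P_F\|\le\frac{C\tau\sqrt{\omega+r}}{\Delta_k}.$$

Taking $F=U_k$ determines the squared cosines of all principal angles between $U_k$ and $\widetilde U_k$, up to this error. Right singular subspaces are covered by Theorem 7 below.

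By Theorem 3, one may replace $\Delta_k$ by the observed gap $\widetilde\sigma_k-\widetilde\sigma_{k+1}$. The gap of $A$ is not the right parameter when the variances differ. For instance, let $N=2$, let $A$ be diagonal, and put unit variances in positions $(2,2),\dots,(2,n)$ only. The roots of $\chi$ are then $\sigma_1^2$ and $\sigma_2^2+n-1$, and these can coincide.

For a low-rank signal, Theorem 4 identifies the term that must be added to (1) for general noise.

**Corollary 5** (The third term). *Let $A$ have rank $r\ge k$, and suppose $\Delta_k>0$. Let $\vartheta_i$ be the principal angles between $U_k$ and $\widetilde U_k$, and put $\beta_k=\|(P_{U_r}-P_{U_k})\Pi_kP_{U_k}\|$. With probability at least $1-\mathsf p-4e^{-\omega}$,*
$$\Big|\max_i\,\sin\vartheta_i\cos\vartheta_i-\beta_k\Big|\le\frac{C\tau\sqrt{\omega+r}}{\Delta_k}+\frac{2\|E\|}{\sigma_k}.$$
*If all variances are equal, then $\beta_k=0$.*

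### 2.3. Comparison to other results in the literature

K. Wang [17] sharpened and extended [15] for low-rank signals and identically distributed Gaussian noise. Liu, Wang and Wang [11] allow unequal variances for strong low-rank signals, and obtain upper bounds containing a deterministic bias. Cipolloni, Erdős and Henheik [5] study arbitrary signals under Wigner noise.

The closest results for arbitrary signals and variance profiles come from free probability. Let $\varsigma^2$ be the largest row or column sum of the variances, and let $s_*=\max s_{ab}$. Logarithms are suppressed in this list.

- For Gaussian noise, [2] and [3, Theorem 2.2] place the spectrum within Hausdorff distance $(s_*\varsigma)^{1/2}$ of that of a free model.
- Brailovskaya and van Handel [4] compare general noise with Gaussian noise. Their errors are $L^{1/3}\varsigma^{2/3}+L$ for entries bounded by $L$, and $\mathsf m^{1/6}\varsigma^{5/6}$ under second moments.
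- For bounded entries, their comparison of resolvents at distance $\eta$ from the real axis has error $(L\varsigma^2+L^3)/\eta^4$.

For square matrices with unit variances, the Gaussian and bounded spectral errors are of order $n^{1/4}$ and $n^{1/3}$. Our bounds do not involve $\varsigma$, and they match singular values index by index. On the other hand, those works allow dependent entries, which we do not.

Real-rootedness of expected characteristic polynomials goes back to Heilmann and Lieb [9] and Godsil and Gutman [7]. For equal variances, $\chi$ is a finite free convolution; see [13] for square matrices. The method of interlacing families [12] compares one chosen root with one specially selected outcome. Our results concern all the roots, their residues, and a typical outcome. For example, Theorem 7 shows that, with high probability, every eigenvalue of a random signing of a graph on $d$ vertices lies within $O(\log d)$ of the corresponding root of its matching polynomial.

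Several ingredients of the proof are borrowed. Conditional expected characteristic polynomials come from [12], and positive matrix-valued residues appear in [10]. We reveal the noise by a variant of Eldan's stochastic localization [6]. Gradual revealing is combined with free models in [18]. Section 6 uses Gaussian integration by parts and the Poincaré inequality as in [8], together with the Hopf–Cole transformation. The weighted inequality proved there is modeled on the stability theory of the Dyson equation [1].

### 2.4. Outline and notation

Section 3 reduces the results to a theorem about symmetric matrices and states the tools. Section 4 treats subspaces, and Section 5 treats eigenvalues. The key lemma is proved in Section 6, and two auxiliary results are proved in the appendix.

The letter $C$ denotes absolute constants. We write $\circ$ for the entrywise product, $\mathbf e_a$ for the coordinate vectors, and $\operatorname{Im}Z=(Z-Z^*)/2i$. Scalars are identified with multiples of the identity.

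## 3. Basic tools and an overview of the proof

### 3.1. Linear algebra

Let $M$ be a real symmetric $d\times d$ matrix. Let $W$ be real symmetric with zero diagonal and independent centered entries above the diagonal. Its variance matrix is $S=(s_{ab}^2)$. For a complex matrix $Z$, define
$$p(Z)=\mathbb E\det(Z-W),\qquad\Phi(Z)=\mathbb E\operatorname{adj}(Z-W)/p(Z).$$
Let $\partial_H$ be the derivative in $Z$ in the direction $H$, so that $\partial_Hp=p\operatorname{tr}(H\Phi)$. We write $\partial_a$ when $H=\mathbf e_a\mathbf e_a^{\mathrm T}$, and $\partial_{ab}$ when $H=J_{ab}:=\mathbf e_a\mathbf e_b^{\mathrm T}+\mathbf e_b\mathbf e_a^{\mathrm T}$.

Since $\det(Z-wJ_{ab})=(1-w\partial_{ab}-w^2\partial_a\partial_b)\det Z$, we have
$$p=\prod_{a<b}(1-s_{ab}^2\partial_a\partial_b)\det .$$
The determinant is affine in each row and each column. Hence
$$\frac{\partial p}{\partial S_{ab}}=-\partial_a\partial_bp=\tfrac12\partial_{ab}^2p,\qquad\partial_{ab}\frac{\partial p}{\partial S_{ab}}=\frac{\partial^2p}{\partial S_{ab}^2}=0.\tag{2}$$
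The entries of $p\Phi$ are derivatives of $p$, so they also satisfy (2). Put
$$T_{ab}=\partial_a\partial_bp/p=\Phi_{aa}\Phi_{bb}+\partial_a\Phi_{bb}.$$

**Proposition 6.**

1. *If $\operatorname{Im}Z\succeq\eta>0$, then $p(Z)\ne0$, $\operatorname{Im}\Phi(Z)\preceq0$ and $\|\Phi(Z)\|\le1/\eta$.*
2. *For Hermitian $M$, the polynomial $p(z-M)$ is real-rooted, and $\Phi(z-M)=\sum_\theta Q_\theta/(z-\theta)$, summed over its distinct roots. Here $Q_\theta\succeq0$, $\sum_\theta Q_\theta=I$, and $\operatorname{tr}Q_\theta$ is the multiplicity $m_\theta$ of $\theta$.*
3. *If $M$ is real symmetric and $s_{ab}>0$, then $T_{ab}(z-M)=\sum_\theta R_{\theta,ab}/(z-\theta)$, with real residues satisfying*
$$Q_{\theta,ab}^2+s_{ab}^2R_{\theta,ab}^2\le Q_{\theta,aa}Q_{\theta,bb}.$$

At $Z=z-M$ with $\eta=\operatorname{Im}z>0$, write $V=-\operatorname{Im}\Phi$. Then
$$\sum_a|\Phi_{ab}|^2\le\frac{V_{bb}}\eta,\qquad|\partial_H\Phi_{bb}|\le\frac{2\|H\|V_{bb}}\eta,\qquad\sum_a|\partial_a\Phi_{bb}|\le\frac{2V_{bb}}\eta.\tag{3}$$
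The first bound follows from part 2 and Cauchy–Schwarz. The second is Carathéodory's inequality for $t\mapsto\Phi_{bb}(Z+tH)$, which maps the disc $|t|<\eta/\|H\|$ into the lower half-plane. The third follows by taking $H$ diagonal.

### 3.2. The symmetric theorem

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $X=M+W$, and let $\theta_1\ge\dots\ge\theta_d$ be the roots of $p(z-M)$. Define $\tau$ and $\mathsf p$ from $W$ as in Section 2, with $\omega\ge2+\log d$.

**Theorem 7.** *Each of the following holds with probability at least $1-\mathsf p-4e^{-\omega}$.*

(a) *One has $\max_j|\lambda_j-\theta_j|\le C\tau\sqrt\omega$.*

(b) *For a fixed $z\notin\mathbb R$ and a fixed real unit vector $x$,*
$$\big|x^{\mathrm T}\big((z-X)^{-1}-\Phi(z-M)\big)x\big|\le C\tau\sqrt\omega\,|\operatorname{Im}z|^{-2}.$$

(c) *Suppose $\Delta=\theta_k-\theta_{k+1}>0$. Let $\mathcal P$ be the projection onto the top $k$ eigenvectors of $X$, and let $\mathcal Q=\sum_{\theta\ge\theta_k}Q_\theta$. For a fixed subspace $F$ of dimension $r$, the bound in* (a) *holds and*
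$$\|P_F(\mathcal P-\mathcal Q)P_F\|\le C\tau\sqrt{\omega+r}/\Delta.$$

Part (b) is an analogue of the isotropic law [15, Lemma 9]. It needs no gap and applies inside the spectrum.

*Proof of Theorems 2–4.* Take $d=N+n$ and $X=\begin{pmatrix}0&\widetilde A\\ \widetilde A^{\mathrm T}&0\end{pmatrix}$. Then $p(z-M)=z^{n-N}\chi(z^2)$. So the roots of $\chi$ are nonnegative, and (a) gives Theorem 3.

The upper left block of $\Phi(z-M)$ is $z\Psi(z^2)$. Hence $0\preceq\Pi_k\preceq I$, and the upper left block of $\mathcal Q$ is $\Pi_k/2$. Theorem 4 is trivial unless $\Delta_k$ exceeds a large multiple of $\tau\sqrt\omega$. In that case, on the event in (c), the upper left block of $\mathcal P$ is $P_{\widetilde U_k}/2$. Since $\Delta\ge\Delta_k$, Theorem 4 follows.

For Theorem 2, use setting (I) with $L=2^i\mathsf m$, $\omega=2+\log d+2i$ and $F=\operatorname{Span}\{x,y\}$. The failure probability is $O(4^{-i})$, while the bounds grow by a factor $O(2^i(1+i))$. Sum over $i\ge0$. ∎

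*Proof of Corollary 5.* We have $\max_i\sin\vartheta_i\cos\vartheta_i=\|(I-P_{U_k})P_{\widetilde U_k}P_{U_k}\|$. Split
$$I-P_{U_k}=(P_{U_r}-P_{U_k})+(I-P_{U_r}).$$
Theorem 4 with $F=U_r$ handles the first part. For the second, $(I-P_{U_r})\widetilde A=(I-P_{U_r})E$. As in [15], this gives
$$\|(I-P_{U_r})P_{\widetilde U_k}\|\le\min\{1,\|E\|/\widetilde\sigma_k\}\le2\|E\|/\sigma_k.$$

For equal variances, compute $\Pi_k$ with Gaussian noise. Reflecting the $i$th left and right singular vectors of $A$ simultaneously preserves the law of $\widetilde A$. So $\Pi_k$ commutes with every $u_iu_i^{\mathrm T}$, and $\beta_k=0$. ∎

### 3.3. The averaged resolvent

The key lemma says that averaging makes $\Phi$ much smaller than an arbitrary resolvent.

**Lemma 8.** *Let $M$ be real symmetric, let $\ell>0$ bound all the $s_{ab}$, and let $\eta=\operatorname{Im}z>0$. Put $c=4\max\{1,50\ell/\eta\}$. There are positive numbers $v_a,D_a$ such that, at $Z=z-M$,*
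$$\sum_bs_{ab}^2v_b\le D_a,\qquad\sum_aD_a|\Phi_{ab}|^2\le c^2v_b.\tag{4}$$
*If $\eta\ge50\ell$, they also satisfy*
$$V_{aa}\le2v_a,\qquad\eta v_a\le D_av_a\le4.\tag{5}$$

For nonnegative vectors $x,y$, Cauchy–Schwarz and (4) give
$$\sum_{a,b}s_{ab}|\Phi_{ab}|x_ay_b\le\Big(\sum_{a,b}x_a^2\frac{s_{ab}^2v_b}{D_a}\Big)^{1/2}\Big(\sum_{a,b}y_b^2\frac{D_a|\Phi_{ab}|^2}{v_b}\Big)^{1/2}\le c\|x\|\|y\|.$$
Likewise, since $|\Phi_{aa}|^2\le c^2v_a/D_a$,
$$\sum_{a,b}s_{ab}^2|\Phi_{aa}\Phi_{bb}|x_ay_b\le c^2\Big(\sum_{a,b}x_a^2\frac{s_{ab}^2v_b}{D_a}\Big)^{1/2}\Big(\sum_{a,b}y_b^2\frac{s_{ab}^2v_a}{D_b}\Big)^{1/2}\le c^2\|x\|\|y\|.$$
By (3), the symmetric matrix $(|\partial_a\Phi_{bb}|)$ has row sums at most $2/\eta^2$. We conclude that
$$\big\|(s_{ab}|\Phi_{ab}|)_{a,b}\big\|\le c,\qquad\big\|(s_{ab}^2|T_{ab}|)_{a,b}\big\|\le c^2+2\ell^2/\eta^2.\tag{6}$$

### 3.4. Revealing the noise

In setting (I), we may assume that $\mathsf p<1$ and that every entry takes finitely many values. To see this, replace each entry by its conditional expectations along increasing finite partitions that generate it. By Jensen's inequality, $\mathsf p$ does not increase. The entries converge almost surely and in $L^2$, so the $\theta_j$, $\Phi$ and $\mathcal Q$ converge. Theorem 7 then passes to the limit by Fatou's lemma. In the nontrivial case of (c), the bound in (a) keeps the gap of $X$ open, so $\mathcal P$ converges too.

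Below, $\iota$ ranges over the triples $(a,b,i)$ with $a<b$ and $i\in\{1,2\}$. The $B_\iota$ are independent Brownian motions.

**Lemma 9.** *There is a continuous process $(M_t,S_t)$ that starts at $(M,S)$ and converges almost surely to $(X,0)$, where $X$ has the law of $M+W$. Its diagonal entries are constant, and*
$$dM_{ab}=\sum_i\alpha_{abi}\,dB_{abi},\qquad dS_{ab}=\sum_i\big(\kappa_{abi}\,dB_{abi}-\alpha_{abi}^2\,dt\big),$$
*with $|\alpha_{abi}|\le s_{ab}(t)$ and $|\kappa_{abi}|\le s_{ab}(t)^2$.*

*There is also a deterministic continuous function $\ell(t)>0$ with*
$$\sup\ell\le\tau,\qquad\int_0^\infty\ell\le C\tau\sqrt\omega,\qquad\int_0^\infty\ell^2\le C\tau^2,\tag{7}$$
*such that the event $\mathsf G=\{s_{ab}(t)\le\ell(t)\text{ for all }a,b,t\}$ has probability at least $1-\mathsf p-e^{-\omega}$. In setting* (G), *$\kappa=0$. In setting* (I), *$\ell\le\tau/\sqrt\omega$.*

We stop all processes when some $s_{ab}(t)$ first exceeds $\ell(t)$. On $\mathsf G$ this never happens.

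Let $p_t(z)$ be $p(z-M_t)$ computed with the variances $S_t$, and define $\Phi_t$ similarly. By (2) and Itô's formula, **both $p_t$ and $p_t\Phi_t$ are local martingales.** Write
$$\mathcal D_\iota=\alpha_\iota\frac{\partial}{\partial M_{ab}}+\kappa_\iota\frac{\partial}{\partial S_{ab}}.$$
Then $dp_t=p_t\sum_\iota Y_\iota\,dB_\iota$, where
$$Y_\iota=\frac{\mathcal D_\iota p}{p}=-2\alpha_\iota\Phi_{ab}-\kappa_\iota T_{ab},\qquad|Y_\iota|\le y_{ab}:=2s_{ab}|\Phi_{ab}|+s_{ab}^2|T_{ab}|.\tag{8}$$

### 3.5. Overview of the proofs

The process $p_t$ runs from the expected characteristic polynomial to the actual one. The process $\Phi_t$ runs from $\Phi$ to the actual resolvent. The large shifts that noise causes in the spectrum are already present at time zero.

What remains is a martingale and an Itô correction. The noise not yet revealed controls this correction through (6), and shows that it acts like a perturbation of norm $O(\ell(t))$. Integrating in time and using (7) gives the result.

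## 4. Proof of Theorem 7(b) and (c)

We use part (a), whose proof in Section 5 is independent of this section. Fix a real unit vector $x$ and a point $z$ with $\eta=\operatorname{Im}z\ge50\tau$. Put $g=x^{\mathrm T}\Phi x$. Since $p_t$ and $p_tg_t$ are local martingales,
$$dg=\sum_\iota\mathcal D_\iota g\,dB_\iota-\sum_\iota Y_\iota\,\mathcal D_\iota g\,dt.\tag{9}$$
Applying (2) to $p$ and to $pg$ gives
$$\mathcal D_\iota g=-\alpha_\iota\partial_{ab}g-\kappa_\iota\big(\Phi_{aa}\partial_bg+\Phi_{bb}\partial_ag+\partial_a\partial_bg\big).\tag{10}$$
We work at a fixed time, with $\ell=\ell(t)$ and the weights of Lemma 8.

*Step 1. Derivatives of $g$.* Proposition 6 and Cauchy's estimates give
$$|\partial_Hg|\le C\|H\|\eta^{-2},\qquad|\partial_H\partial_{H'}g|\le C\|H\|\|H'\|\eta^{-3}$$
for all complex matrices $H,H'$. Consequently,
$$\sum_{a<b}|\partial_{ab}g|^2\le\frac C{\eta^4},\qquad\sum_b|\partial_bg|\le\frac C{\eta^2},\qquad\sum_b\Big(\sum_a|\partial_a\partial_bg|^2\Big)^{1/2}\le\frac C{\eta^3}.\tag{11}$$
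The first two bounds follow by duality. The third is Littlewood's inequality: take $H$ diagonal with random signs, optimize over diagonal $H'$, and apply Khintchine's inequality.

Symmetry of the Hessian of $\log p$ gives $\partial_bg=\partial_{xx^{\mathrm T}}\Phi_{bb}$. Hence (3)–(5) yield
$$|\partial_bg|\le\frac{4v_b}\eta,\qquad\sum_as_{ab}^4|\Phi_{aa}|^2\le\frac{2\ell^2D_b}\eta.\tag{12}$$

*Step 2. The martingale term.* By (10)–(12) and $D_bv_b\le4$,
$$\sum_\iota|\mathcal D_\iota g|^2\le C\Big(\frac{\ell^2}{\eta^4}+\sum_b\frac{\ell^2D_b}\eta\,\frac{v_b}\eta\,|\partial_bg|+\frac{\ell^4}{\eta^6}\Big)\le\frac{C\ell^2}{\eta^4}.$$

*Step 3. The drift.* The terms containing $\alpha_\iota\partial_{ab}g$ sum to $\partial_Hg$, where $|H_{ab}|\le2s_{ab}y_{ab}$. By (6), $\|H\|\le C\ell$. These terms therefore contribute at most $C\ell/\eta^2$.

For the other terms, (3)–(5) and (12) give
$$\sum_ay_{ab}^2\le C\Big(\frac{\ell^2V_{bb}}\eta+\frac{\ell^2D_b}\eta|\Phi_{bb}|^2+\frac{\ell^4V_{bb}^2}{\eta^2}\Big)\le\frac{C\ell^2v_b}\eta\le\frac{C\ell^2}{\eta^2}.$$
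By Cauchy–Schwarz and (12),
$$\sum_ay_{ab}s_{ab}^2|\Phi_{aa}|\le\frac{C\ell^2\sqrt{v_bD_b}}\eta\le\frac{C\ell^2}\eta.$$
Together with (11), this shows that the terms containing $\Phi_{aa}\partial_bg$ or $\Phi_{bb}\partial_ag$ contribute at most $C\ell^2/\eta^3$. By Cauchy–Schwarz and the last bound in (11), the terms containing $\partial_a\partial_bg$ contribute at most $C\ell^3/\eta^4$. The whole drift is thus at most $C\ell/\eta^2$.

*Step 4. Proof of* (b). Put $h(z)=x^{\mathrm T}((z-X)^{-1}-\Phi(z-M))x$. Integrate (9), and use (7) and the Burkholder–Davis–Gundy inequality. For $q\ge\omega$ we obtain
$$\big\|\mathbf 1_{\mathsf G}\,|\operatorname{Im}z|^2h(z)\big\|_{L^q}\le C\tau\sqrt q.\tag{13}$$
For $0<\eta<50\tau$, the same bound follows from $|h|\le2/\eta$. By conjugation, (13) holds for every nonreal $z$. Markov's inequality with $q=\omega$ proves (b).

*Step 5. Proof of* (c). Since $\|\mathcal P-\mathcal Q\|\le1$, we may assume that the bound in (a) is at most $\Delta/8$. Let $w$ be the midpoint of the gap, and let $\rho=\Delta/4$.

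When (a) holds, $h$ is holomorphic on $|z-w|\le\rho$, and exactly $k$ eigenvalues of $X$ exceed $w$. Since $h(z)=O(|z|^{-2})$,
$$x^{\mathrm T}(\mathcal P-\mathcal Q)x=-\frac1{2\pi}\int_{\mathbb R}h(w+i\eta)\,d\eta.$$
On the circle $|z-w|=\rho$, we have $|\rho^2-(z-w)^2|=2\rho|\operatorname{Im}z|$. Apply Cauchy's formula to $h(z)(\rho^2-(z-w)^2)^2$. For $|\eta|\le\rho/2$, it bounds $|h(w+i\eta)|$ by $8\rho^{-2}$ times the average of $|\operatorname{Im}z|^2|h(z)|$ over that circle. Also $\int_{|\eta|>\rho/2}\eta^{-2}d\eta=4/\rho$.

Hence there is a deterministic probability measure $\nu$ on $\mathbb C\setminus\mathbb R$ such that
$$|x^{\mathrm T}(\mathcal P-\mathcal Q)x|\le\frac C\Delta\int|\operatorname{Im}z|^2|h(z)|\,d\nu(z).$$
By Minkowski's inequality, the last integral also satisfies (13). Take $q=\omega+3r$, and apply Markov's inequality at each point of a $1/4$-net of the unit sphere of $F$ with at most $9^r$ points.

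Within $\mathsf G$, this excludes probability at most $e^{-\omega}$. The proof of (a) excludes at most $2e^{-\omega}$ more. This proves (c). ∎

## 5. Proof of Theorem 7(a)

Roots may collide, so we follow a smoothed version of each root. Rescale so that $\tau=\sqrt\omega$. Then either $\kappa=0$ or $\ell\le1$. We must show that $\max_j|\lambda_j-\theta_j|\le C\omega$.

*Step 1. Smoothed roots.* Fix $j$. For a monic polynomial $f$ with real roots $\xi_1\ge\dots\ge\xi_d$, define $\mu=\mu(f)$ by
$$\sum_i\frac{1+\tanh(\xi_i-\mu)}2=j-\frac12.$$
The left side is strictly decreasing in $\mu$. For $t\ge0$, it is at most $j-1+de^{-2t}$ at $\mu=\xi_j+t$, and at least $j-de^{-2t}$ at $\mu=\xi_j-t$. Thus
$$|\mu(f)-\xi_j|\le\tfrac12\log(2d).\tag{14}$$
We can write
$$\sum_i\tanh(\xi_i-\mu)=\frac1{2\pi i}\oint\tanh(z-\mu)\frac{f'(z)}{f(z)}\,dz,\tag{15}$$
with a contour in $|\operatorname{Im}z|\le1$. By the implicit function theorem, $\mu$ extends to a smooth function of the coefficients near any real-rooted $f$. Itô's formula therefore gives
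$$d\mu(p_t)=\sum_\iota\mu'_\iota\,dB_\iota+\frac12\sum_\iota\mu''_\iota\,dt,\tag{16}$$
where the primes denote derivatives in the direction of the polynomial $p_tY_\iota$.

*Step 2. The derivatives.* By Proposition 6 and (8),
$$Y_\iota(z)=-\sum_\theta\frac{K_{\theta\iota}}{z-\theta},\qquad|K_{\theta\iota}|\le3s_{ab}\sqrt{Q_{\theta,aa}Q_{\theta,bb}},$$
where $\theta$ runs over the distinct roots of $p_t$. The vector $(\sqrt{Q_{\theta,aa}})_a$ has squared norm $m_\theta$. Using (6), and recalling that $\kappa=0$ or $\ell\le1$, we get
$$\Big(\sum_\iota K_{\theta\iota}^2\Big)^{1/2}\le3\ell m_\theta,\qquad\sum_\iota|K_{\theta\iota}||Y_\iota(z)|\le C\ell(1+\ell)m_\theta\quad\text{for }|\operatorname{Im}z|\ge1.\tag{17}$$

Put $w(z)=\operatorname{sech}^2(z-\mu)$ and $\Sigma=\sum_\theta m_\theta w(\theta)$. Let $w[\theta,\theta']$ be the divided difference, equal to $w'(\theta)$ on the diagonal. Integrating (15) by parts shows that its first two derivatives at fixed $\mu$ are
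$$-\frac1{2\pi i}\oint wY_\iota=\sum_\theta K_{\theta\iota}w(\theta),\qquad\frac1{2\pi i}\oint wY_\iota^2=\sum_{\theta,\theta'}K_{\theta\iota}K_{\theta'\iota}w[\theta,\theta'].$$
Implicit differentiation now gives $\Sigma\mu'_\iota=\sum_\theta K_{\theta\iota}w(\theta)$ and
$$\Sigma\mu''_\iota=\sum_{\theta,\theta'}K_{\theta\iota}K_{\theta'\iota}w[\theta,\theta']-2\mu'_\iota\sum_\theta K_{\theta\iota}w'(\theta)+(\mu'_\iota)^2\sum_\theta m_\theta w'(\theta).\tag{18}$$
By (17) and Minkowski's inequality, $\sum_\iota(\mu'_\iota)^2\le9\ell^2$. Since $|w'|\le2w$ on $\mathbb R$, the last two terms in (18), summed over $\iota$, are at most $C\ell^2\Sigma$ in absolute value.

*Step 3. The double sum.* Define
$$h_\theta(z)=2\,\frac{1-e^{-(\theta-z)^2}}{\theta-z}+e^{-(\theta-z)^2}\frac{w[\theta,z]}{w(\theta)}.$$
Then $w(\theta)h_\theta(\theta')+w(\theta')h_{\theta'}(\theta)=2w[\theta,\theta']$. By symmetry, the double sum in (18) equals
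$$\sum_\theta w(\theta)K_{\theta\iota}\sum_{\theta'}K_{\theta'\iota}h_\theta(\theta').$$

The function $r_\theta(z)=h_\theta(z)-2/(\theta+2i-z)$ is holomorphic in the strip $|\operatorname{Im}z|\le1$ and decays at its ends. In this strip $|w(z)|\le Ce^{2|z-\theta|}w(\theta)$. On its boundary, therefore, $|r_\theta(z)|\le C/(1+|z-\theta|^2)$. The residue theorem gives
$$\sum_{\theta'}K_{\theta'\iota}h_\theta(\theta')=-2Y_\iota(\theta+2i)-\frac1{2\pi i}\int_{|\operatorname{Im}z|=1}r_\theta(z)Y_\iota(z)\,dz,$$
with the boundary of the strip positively oriented.

Multiply by $w(\theta)K_{\theta\iota}$, sum over $\iota$ and $\theta$, and apply (17). The result is at most $C\ell(1+\ell)\Sigma$ in absolute value. Hence
$$\Big|\sum_\iota\mu''_\iota\Big|\le C\ell(1+\ell).$$

*Step 4. Combining the bounds.* By (7), the total drift in (16) and the total quadratic variation are both at most $C\omega$. The exponential martingale inequality shows that, on $\mathsf G$ and outside an event of probability $2e^{-2\omega}$,
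$$|\mu(p_\infty)-\mu(p_0)|\le C\omega.$$
Apply (14) at both ends, and take a union bound over the $d\le e^\omega$ indices. ∎

## 6. Proof of Lemma 8

Rescale so that $\ell=1$. Since $\Phi$ depends only on the variances, we may take $W$ Gaussian. We first prove the estimate for the mean resolvent and then transfer it to $\Phi$.

*Step 1. The mean resolvent.* Let $Z=Z^{\mathrm T}$ satisfy $\operatorname{Im}Z\succeq\eta\ge40$. Put
$$G=(Z-W)^{-1},\qquad\bar G=\mathbb EG,\qquad[x]^2=-\operatorname{Im}(x^*\bar Gx),$$
$$v_a=[\mathbf e_a]^2,\qquad D_a=\eta+\sum_bs_{ab}^2v_b,\qquad D=\operatorname{diag}(D_a).$$
Since $-\operatorname{Im}G=G^*(\operatorname{Im}Z)G=G(\operatorname{Im}Z)G^*$,
$$\mathbb E\|Gx\|^2\le[x]^2/\eta,\qquad\mathbb E\|G^*x\|^2\le[x]^2/\eta.\tag{19}$$

Let $S^{(a)}=\operatorname{diag}(s_{ab}^2)_b$, and let $\Lambda$ be the diagonal matrix with entries $\Lambda_a=\operatorname{tr}S^{(a)}G$. Gaussian integration by parts gives
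$$(Z-\mathbb E\Lambda)\bar G=I+\mathcal R_1+\mathcal R_2,\tag{20}$$
where $\mathcal R_1=\mathbb E[(\Lambda-\mathbb E\Lambda)G]$ and $\mathcal R_2=\mathbb E[(S\circ G)G]$.

By the Poincaré inequality and (19),
$$\operatorname{Var}\Lambda_a\le2\,\mathbb E\|GS^{(a)}G\|_F^2\le2D_a/\eta^3.$$
Applying Cauchy–Schwarz in each coordinate gives $\|D^{-1/2}\mathcal R_1x\|^2\le2[x]^2/\eta^4$.

For $\mathcal R_2$, two applications of Cauchy–Schwarz give
$$|(\mathcal R_2x)_a|^2\le\Big(\sum_bs_{ab}^4v_b\Big)\sum_b\frac{\mathbb E|G_{ab}|^2}{v_b}\,\mathbb E|(Gx)_b|^2.$$
The first factor is at most $D_a$, and $\sum_a\mathbb E|G_{ab}|^2\le v_b/\eta$. Hence $\|D^{-1/2}\mathcal R_2x\|^2\le[x]^2/\eta^2$.

Apply (20) to $x$, pair it with $\bar Gx$, and take imaginary parts. Since $\operatorname{Im}(Z-\mathbb E\Lambda)\succeq D$,
$$\|D^{1/2}\bar Gx\|^2\le[x]^2+[x]\,\|D^{1/2}\bar Gx\|.$$
It follows that
$$\|D^{1/2}\bar Gx\|\le2[x],\qquad[D^{1/2}y]\le2\|y\|.\tag{21}$$
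The second bound follows from the first, because $[D^{1/2}y]^2\le\|y\|\,\|D^{1/2}\bar GD^{1/2}y\|$.

*Step 2. A bounded random perturbation.* Suppose that
$$\Phi(Z)=\mathbb E(Z-W+\Theta)^{-1}\tag{22}$$
for a random complex matrix $\Theta$ with $\|\Theta\|\le20$. The matrix $\Theta$ may depend on $W$ in any way. We have
$$(Z-W+\Theta)^{-1}-G=-G\,(I+\Theta G)^{-1}\Theta\,G,\qquad\|(I+\Theta G)^{-1}\Theta\|\le\eta.$$
By (19), $|y^*(\Phi-\bar G)x|\le[x][y]$. Together with (21), this yields
$$\|D^{1/2}\Phi x\|\le4[x],\qquad-\operatorname{Im}(x^*\Phi x)\le2[x]^2.\tag{23}$$
Taking coordinate vectors in (21) and (23) gives (4) with $c=4$, and also (5). The first Cauchy–Schwarz estimate after Lemma 8 then gives $\|S\circ\Phi(Z)\|\le4$.

*Step 3. Construction of $\Theta$.* Define
$$\Gamma(\eta)=\sup\{\|S\circ\Phi(Z)\|:Z=Z^{\mathrm T},\ \operatorname{Im}Z\succ\eta\}.$$
Proposition 6 gives $\Gamma(\eta)\le\sqrt d/\eta$. Cauchy's estimate gives $0\le\Gamma(\eta)-\Gamma(\eta+\varepsilon)\le C\sqrt d\,\varepsilon/\eta^2$, so $\Gamma$ is continuous.

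Suppose that $\eta\ge40$ and $\Gamma(\eta)\le5$. We claim that (22) holds for every symmetric $Z$ with $\operatorname{Im}Z\succ\eta$.

Let $\Phi^{(t)}$ correspond to the variances $tS$. Then $\Phi^{(t)}(Z)=t^{-1/2}\Phi(t^{-1/2}Z)$ and $\Phi^{(0)}(Z)=Z^{-1}$. By (2), its numerator and denominator solve the same heat equation. At symmetric points, the quotient therefore satisfies
$$\frac{\partial\Phi^{(t)}}{\partial t}=\frac12\sum_{a<b}s_{ab}^2\partial_{ab}^2\Phi^{(t)}+\sum_{a<b}2s_{ab}^2\Phi^{(t)}_{ab}\,\partial_{ab}\Phi^{(t)}.\tag{24}$$
Let $W_t$ be a symmetric matrix Brownian motion with $W_1=W$, and solve
$$dZ_t=-dW_t+2S\circ\Phi^{(1-t)}(Z_t)\,dt,\qquad Z_0=Z.$$
As long as $\operatorname{Im}Z_t\succ\eta\sqrt{1-t}$, the drift has norm at most $10/\sqrt{1-t}$. During this time,
$$\operatorname{Im}Z_t\succeq\operatorname{Im}Z-20(1-\sqrt{1-t})\succ\eta\sqrt{1-t}.$$
So the condition never fails. The solution reaches time $1$, satisfies $\operatorname{Im}Z_t\succeq20$, and has total drift $\Theta$ of norm at most $20$. By (24), $\Phi^{(1-t)}(Z_t)$ is a bounded martingale. Taking expectations gives (22), which proves the claim.

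By Step 2, $\Gamma(\eta)\le5$ therefore implies $\Gamma(\eta)\le4$ on $[40,\infty)$. Since $\Gamma$ is continuous and tends to zero, $\Gamma\le4$ on this whole interval. So (22) holds for all symmetric $Z$ with $\operatorname{Im}Z\succ40$. Steps 1 and 2 with $\eta=\operatorname{Im}z$ now prove the lemma for $\operatorname{Im}z\ge50$.

*Step 4. Points near the real axis.* For $\eta=\operatorname{Im}z<50$, use the weights belonging to $z_0=\operatorname{Re}z+50i$. For real $\theta$,
$$\Big|\frac1{z-\theta}-\frac1{z_0-\theta}\Big|\le\Big(\frac{50}\eta-1\Big)\frac{50}{|z_0-\theta|^2}.$$
Positivity of the $Q_\theta$, Cauchy–Schwarz and (23) give
$$|y^*(\Phi(z-M)-\Phi(z_0-M))x|\le2(50/\eta-1)[x][y].$$
By (21) and (23), $\|D^{1/2}\Phi(z-M)x\|\le(200/\eta)[x]$. This gives (4). ∎

## Appendix A. Proofs of Proposition 6 and Lemma 9

### A.1. Proof of Proposition 6

*Part 1.* Suppose first that $p$ has no zeros on $\{\operatorname{Im}Z\succ0\}$. We have
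$$p(Z+xy^*)=p(Z)(1+y^*\Phi x).$$
This is nonzero whenever $\|x\|\|y\|<\eta$, so $\|\Phi\|\le1/\eta$. It is also nonzero for the perturbation $txx^*$ with $\operatorname{Im}t\ge0$, so $\operatorname{Im}(x^*\Phi x)\le0$.

We prove that there are no zeros by induction on the number of nonzero variances, in all dimensions at once. The case $S=0$ is clear. Otherwise, choose $s=s_{ab}>0$, and let $p^\circ$ be the polynomial with this variance set to zero.

The polynomial $\partial_ap^\circ$ is of the same type, for the minor with row and column $a$ removed. By induction it is nonzero, and $\varphi=\partial_b\partial_ap^\circ/\partial_ap^\circ$ has $\operatorname{Im}\varphi\le0$. Hence
$$p(Z)=p^\circ(Z)-s^2\varphi\,\partial_ap^\circ(Z)=p^\circ(Z-s^2\varphi\,\mathbf e_a\mathbf e_a^{\mathrm T})\ne0.$$

*Part 2.* The real polynomial $p(z-M)$ has no zeros in the upper half-plane, so it is real-rooted. The rational function $\Phi(z-M)$ is Hermitian on the real axis and asymptotic to $I/z$. By part 1, its poles are simple and its residues are positive semidefinite. Finally, $\operatorname{tr}\Phi(z-M)$ is the logarithmic derivative of $p(z-M)$.

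*Part 3.* Put $H=\mathbf e_a\mathbf e_b^{\mathrm T}$. Then
$$p^\circ(Z+tH+t'H^{\mathrm T})=p^\circ+t\,\partial_Hp^\circ+t'\,\partial_{H^{\mathrm T}}p^\circ-tt'\,\partial_a\partial_bp^\circ.$$
For symmetric $Z$, the two first derivatives agree. So the choice $t=-is$, $t'=is$ gives $p(Z)$.

Let $\Phi'$ be the averaged resolvent associated with $p^\circ$ and the Hermitian matrix $M+is(H-H^{\mathrm T})$. Differentiating the identity in $Z_{aa}$, $Z_{bb}$ and $t$ gives
$$\Phi'_{aa}=\Phi_{aa},\qquad\Phi'_{bb}=\Phi_{bb},\qquad\Phi'_{ba}=\Phi_{ba}-isT_{ab}.$$
By part 2 applied to $\Phi'$, the poles of $T_{ab}$ are simple. Its residues are real, since $T_{ab}$ is real on the real axis. The claimed inequality is the nonnegativity of a $2\times2$ principal minor of a residue of $\Phi'$. ∎

### A.2. Proof of Lemma 9

In setting (G), take $s_{ab}(t)=\alpha_{ab1}=s_{ab}e^{-t/2}$, $\alpha_{ab2}=\kappa=0$ and $\ell(t)=\tau e^{-t/2}$.

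In setting (I), we treat the nonzero entries independently. Let $\nu_0$ be the finitely supported law of one entry. For a law $\nu$ with the same support, write $\langle\cdot\rangle$ for its expectation, $m$ for its mean and $s$ for its standard deviation. Put
$$\zeta(\xi)=\frac{\xi-m}s,\qquad\psi_1=\frac\zeta{1+\zeta^2},\qquad\psi_2=\frac1{1+\zeta^2},$$
and solve
$$d\nu_t(\xi)=\nu_t(\xi)\sum_{i=1}^2\big(\psi_i(\xi)-\langle\psi_i\rangle\big)\,dB_i.$$
The coefficients are smooth in the open simplex, and $|\psi_i-\langle\psi_i\rangle|\le1$. Thus $\log\nu_t(\xi)$ has bounded drift and volatility, and the solution exists for all time.

Let $M_{ab}(t)=M_{ab}+m_t$ and $S_{ab}(t)=s_t^2$. Itô's formula gives the equations of the lemma, with
$$\alpha_i=s\operatorname{Cov}(\zeta,\psi_i),\qquad\kappa_i=s^2\operatorname{Cov}(\zeta^2,\psi_i).$$
In particular, $|\alpha_i|\le s$ and $|\kappa_i|\le s^2$.

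Set $h=\langle\zeta^2/(1+\zeta^2)\rangle$. Then $\alpha_1=sh$ and $\kappa_2=s^2(2h-1)$. The drift of $s_t$ is
$$-\frac{\sum_i\alpha_i^2}{2s}-\frac{\sum_i\kappa_i^2}{8s^3}\le-\frac s2\Big(h^2+\big(h-\tfrac12\big)^2\Big)\le-\frac s{16}.$$
So $e^{t/16}s_t$ is a nonnegative supermartingale, and $s_t\to0$. The bounded martingale $\nu_t$ therefore converges to a point mass. Its location $W_{ab}$ has law $\nu_0$, and has conditional law $\nu_t$ given the Brownian filtration $\mathcal F_t$.

For $q\ge2$, we have
$$\max_{a,b}s_{ab}(t)^q\le\mathbb E\big[\max_{a,b}|W_{ab}|^q\,\big|\,\mathcal F_t\big].$$
By Doob's inequality, all $s_{ab}(t)$ stay at most $L$, except with probability at most $\mathsf p$. Since $\mathsf p<1$, we also have $s_{ab}(0)\le L$.

The maximal inequality for supermartingales shows that all $s_{ab}(t)$ stay at most $Le^{3\omega-t/16}$, except with probability at most $d^2e^{-3\omega}\le e^{-\omega}$. The function $\ell(t)=L\min\{1,e^{3\omega-t/16}\}$ satisfies (7). ∎
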